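\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\MPB}{\ensuremath{\mathsf{MPB}}}
\newcommand{\HCBP}{\ensuremath{\mathsf{HCBP}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\textsc{Layered-Relax}}

\title{Maxmin Participatory Budgeting:\\ An Approximation Scheme for Knapsack Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In indivisible participatory budgeting (PB), voters approve projects and a set of projects must be funded within a budget $b$. Maxmin PB (\MPB) maximizes the money spent on the approved projects of the worst-off voter. Sreedurga, Bhardwaj and Narahari approximate its optimum $\OPT$ with an error of nearly $b-\OPT$ on a subclass of the instances with knapsack votes, that is, votes that fit in the budget. We reduce the error to $\eps(b-\OPT)$, for every $\eps>0$ and all instances with knapsack votes. The algorithm is deterministic, allows arbitrary costs, never exceeds the budget, and runs in polynomial time with exponent $O(\eps^{-2})$. More generally, if one vote fits in the budget and no vote costs more than $\OPT+\kappa(b-\OPT)$, the exponent is $O(\eps^{-2}\log 2\kappa)$. Under Gap-ETH and for small $\eps$, this is optimal up to a constant factor in both parameters at once. Under ETH, without a bound on $\kappa$ no constant coefficient below $1$ is attainable in polynomial time. Finally, we lower the upper bound of $2/3$ on the approximation ratio of deterministic strategy-proof algorithms to $0$.
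\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets a community decide by vote how its money is spent. In the indivisible model with approval votes, every project has a cost and is either funded in full or rejected. A common measure of a voter's utility is the amount spent on projects she approves. An egalitarian organizer then wants the smallest utility to be as large as possible. This objective, Maxmin Participatory Budgeting (\MPB), was studied by Sreedurga, Bhardwaj and Narahari \cite{SBN}.

They showed that \MPB{} is strongly NP-hard. Their reduction makes it hard even to decide whether the optimum $\OPT$ is positive, so multiplicative guarantees are unavailable in general. Their LP-rounding algorithm, \textsc{Ordered-Relax}, instead attains a minimum utility $\ALG$ with
\begin{equation}\label{eq:form}
\ALG\ \ge\ \OPT-\alpha\,(b-\OPT).
\end{equation}
In general, their coefficient $\alpha$ depends on the output and can be large. They bound it on instances with the \emph{High Cardinality Budget Property} (\HCBP), a strengthening of the requirement that every vote fit in the budget. Their best bound there is $\alpha=1-1/h_o$, where $h_o$ is the largest number of projects that can be funded together. Equivalently, they approximate the maximum disutility within a factor of $2-1/h_o$. The same bound appears in the later thesis \cite{Thesis}, and we know of no better one.

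For example, suppose that the budget is \$100M, that $h_o=20$, and that every voter can be given a utility of \$60M. The bound promises \$22M. It is natural to ask whether a polynomial-time algorithm can promise \$59M, and which restriction on the votes this needs.

\medskip\noindent\textbf{Contributions and Outline.}
Approximation schemes are known for two related problems without costs. For \textsc{Closest String}, the first is due to Li, Ma and Wang \cite{LMW}, and Ma and Sun \cite{MS} obtained the exponent $O(\eps^{-2})$. Cygan et al.\ \cite{CLPPS} excluded the exponent $o(1/\eps)$ under ETH. For minimax approval voting, Byrka and Sornat \cite{BS} gave a scheme, and Cygan et al.\ \cite{CKSS} gave a randomized one with exponent $O(\eps^{-2}\log(1/\eps))$. The last two results cover \MPB{} when costs are unit and every vote has exactly $b$ projects. General costs do not reduce to this case by splitting projects, because the pieces could be funded separately. With unit costs and unrestricted votes, minimizing the maximum disutility is the min-max selection problem with $0/1$ scenarios. For min-max selection, constant factors are NP-hard \cite{KKZ} and the factor $O(\log n/\log\log n)$ is achievable with $n$ scenarios \cite{Doerr}.

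Our main result (Theorem~\ref{thm:main}) achieves \eqref{eq:form} with $\alpha=\eps$, for arbitrary costs, in deterministic time $|\I|^{O(1/\eps^2)}$ whenever all votes fit in the budget. Here $|\I|$ is the size of the instance. This covers all \HCBP{} instances. If just one vote fits and every vote costs at most $\OPT+\kappa(b-\OPT)$, where $\kappa\ge1$, the time is $|\I|^{O(\eps^{-2}\log2\kappa)}$. The theorem also gives additive guarantees when no vote fits.

Section~\ref{sec:hard} shows how far such a result can go. Under Gap-ETH, the exponent has the right order for all small $\eps$ and all $\kappa$. Under ETH, one affordable vote alone does not allow any constant $\alpha<1$ in polynomial time. Section~\ref{sec:algo} presents the algorithm. From \cite{LMW,BS} it takes the idea of guessing a few representative voters before rounding an LP. To handle costs, we use these voters to sort the projects into layers, each with its own cost threshold for enumeration, and we round without increasing the amount spent.

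Section~\ref{sec:sp} revisits the upper bound of $2/3$ from \cite{SBN} on the ratio of exhaustive strategy-proof algorithms. We show that no deterministic strategy-proof algorithm has a positive ratio. This secondary result is close to an impossibility theorem of Peters \cite{Peters} for committees of size two, which also assumes a weak form of efficiency.

\section{Notations}\label{sec:not}

An instance $\I$ has voters $N=\{1,\dots,n\}$, a set $P$ of $m$ projects with positive integer costs $c(p)$, a positive integer budget $b$, and a vote $A_i\subseteq P$ for each voter $i$. Numbers are written in binary. We write $c(S)=\sum_{p\in S}c(p)$ and call $S$ \emph{feasible} if $c(S)\le b$. A feasible vote is a \emph{knapsack vote}. Let $L=\max_i c(A_i)$. The symbol $\triangle$ denotes symmetric difference, and $[k]=\{1,\dots,k\}$.

\begin{definition}[\MPB]
Let $u_i(S)=c(S\cap A_i)$ and $\mu(S)=\min_i u_i(S)$. The \MPB{} problem asks for a feasible $S$ that maximizes $\mu(S)$. The maximum is $\OPT$, and $\ALG$ is the value of $\mu$ at the feasible set returned by an algorithm.
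\end{definition}

An \emph{ordered-fill} algorithm takes the projects in some order and stops at the first one that does not fit. Let $l_o$ and $h_o$ be the least and greatest number of projects funded in this way. An instance satisfies \HCBP{} if $l_o>\max_i|A_i|$ \cite{SBN}. All its votes are then knapsack votes, since an order beginning with an infeasible $A_i$ would fund fewer than $|A_i|$ projects.

Two hypotheses are used, and only in the hardness results. ETH says that 3-SAT cannot be solved in subexponential time. Gap-ETH \cite{Dinur,MR} is its gap version. We use it in the standard bounded-occurrence form, obtained through the linear-size reduction of \cite{PY}: there are constants $\delta_0,\gamma\in(0,1)$ and $d\in\mathbb N$ such that, for 3-CNF formulas with $M$ clauses and at most $d$ occurrences per variable, no $O(2^{\delta_0M})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses. All algorithms in this paper are deterministic.

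\section{Maxmin PB: Computational Results}

We begin with the lower bounds. We then give an algorithm that matches them, and end with strategy-proofness.

\subsection{Hardness of Approximating Maxmin PB}\label{sec:hard}

The first theorem concerns the error $\eps b$, and so it also applies to the smaller error $\eps(b-\OPT)$. Its proof starts with the familiar grouping of variables (see, e.g., \cite{Traxler}).

\begin{theorem}\label{thm:lower}
Assume Gap-ETH. There are constants $a,\eps_0>0$ such that the following holds for every fixed $\eps\in(0,\eps_0]$ and $\kappa\ge1$. No algorithm with running time $O(|\I|^{a\eps^{-2}\log2\kappa})$ guarantees $\ALG\ge\OPT-\eps b$ on all unit-cost instances that have a knapsack vote and satisfy $L\le\kappa(b-\OPT)$. For $\kappa=1$, this remains true when the instances must also satisfy \HCBP.
\end{theorem}

\begin{proof}
Set
\[
\theta=\frac{\gamma}{12d},\qquad w=1+\lfloor\log_8\kappa\rfloor,\qquad
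\ell=\Big\lfloor\Big(\frac{\theta}{5780\,\eps}\Big)^2\Big\rfloor,\qquad
\xi=\frac{\theta}{20\sqrt\ell}.
\]
Choose $\eps_0$ so small that $\ell\ge2/\delta_0$. Note that $289\eps\le\xi\le1/2$. Take a formula as in Gap-ETH with $M\ge w$ clauses and at most $3M$ variables. Let $K=\lceil M/w\rceil$, so that $M\ge wK/2$.

\smallskip\noindent\textbf{Projects.}
Split the clauses into $K$ \emph{left groups} of at most $w$ clauses, and the variables into $K$ \emph{right groups} of at most $3w$ variables. A left group has one project for each assignment to its variables that satisfies its clauses. A right group has one project for each assignment to its variables. There are at most $2K\cdot8^w\le16K\kappa$ of these \emph{main} projects. All costs are $1$.

Form a bipartite multigraph on the groups with one edge for each occurrence of a variable in a clause. The \emph{bit} of a project on such an edge, incident with its group, is the value it gives to that variable. Add dummy edges to make the multigraph $3dw$-regular. On a dummy edge all bits are $0$. By K\H{o}nig's theorem, the edges split into $3dw$ perfect matchings. Add $K$ more perfect matchings of dummy edges, which together contain every left--right pair once.

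\smallskip\noindent\textbf{Voters.}
Divide each matching into $\lceil K/\ell\rceil$ blocks of at most $\ell$ edges. Create a \emph{test voter} for each matching, each $\chi\in\{\pm1\}^{[\ell]\times\{0,1\}}$, and each $y\in\{\pm1\}^{\lceil K/\ell\rceil}$. Consider a main project whose group lies on the $j$th edge of block $t$ of this matching, and let $z$ be its bit on that edge. The voter gives it the sign $y_t\chi_{j,z}$ if the group is on the left, and $-y_t\chi_{j,z}$ otherwise. She approves exactly the main projects with sign $+1$.

Finally, add $15$ voters who each approve only $K$ new projects of their own, and set $b=17K$. These are knapsack votes, and they force $\OPT\le K$. Hence $L\le16K\kappa\le\kappa(b-\OPT)$. If $\kappa=1$, every vote has fewer than $\min\{b,m\}=l_o$ projects, so \HCBP{} holds.

Fix a matching and a set $S$ of main projects. Let $v_t(j,z)$ be the number of projects of $S$ with bit $z$ at the left end of the $j$th edge of block $t$, minus the corresponding number at the right end. It is $0$ if there is no such edge. The test voter for $(\chi,y)$ has utility
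\begin{equation}\label{eq:test}
\frac{|S|}2+\frac12\sum_t y_t\langle\chi,v_t\rangle .
\end{equation}
If the formula is satisfiable, take from each group the restriction of one satisfying assignment. Then $|S|=2K$ and all $v_t$ vanish. Adding the $15K$ other projects shows that $\OPT=K$. From now on, suppose that every assignment violates at least $\gamma M$ clauses.

\smallskip\noindent\textbf{Claim.} \emph{If $K\le|S|\le3K$, then some matching has $\sum_t\|v_t\|_1\ge\theta K/4$.}

Let $s_g$ be the number of projects of $S$ in group $g$, and call $g$ \emph{bad} if $s_g\ne1$.

Suppose first that at most $\theta K$ groups are bad. The projects of $S$ in the other right groups define a partial assignment, which we complete arbitrarily. It violates at least $\gamma wK/2$ clauses. At most $3dw\theta K=\gamma wK/4$ clauses lie in a bad group or contain a variable of a bad right group. Each remaining violated clause is satisfied by the unique project of $S$ in its own group. So one of its edges joins two groups that are not bad and whose projects have different bits on it. One of the first $3dw$ matchings contains at least $\gamma K/(12d)=\theta K$ such edges, which suffices.

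Suppose next that more than $\theta K$ groups are bad. Let $\nu$ be the average of $|s_g-s_{g'}|$ over left--right pairs. By the triangle inequality, the average over all ordered pairs of groups is at most $2\nu$. So for some $g_0$, the average of $|s_g-s_{g_0}|$ over all $g$ is at most $2\nu$. If $s_{g_0}=1$, this average exceeds $\theta/2$. Otherwise it is at least $1/2$, because the mean of $s_g$ lies in $[1/2,3/2]$. Thus $\nu\ge\theta/4$. The average of $\sum_t\|v_t\|_1$ over the last $K$ matchings is $\nu K$, and the claim follows.

\smallskip\noindent\textbf{The gap.}
For uniformly random $\chi$, Khintchine's inequality gives
\[
\mathbb E\,|\langle\chi,v_t\rangle|\ \ge\ \|v_t\|_2/\sqrt3\ \ge\ \|v_t\|_1/\sqrt{6\ell}.
\]
For the matching in the claim, choose $\chi$ with $\sum_t|\langle\chi,v_t\rangle|\ge\theta K/(4\sqrt{6\ell})$. Choose $y$ to make every term of the sum in \eqref{eq:test} nonpositive. Since $8\sqrt6<20$, this voter has utility at most $|S|/2-\xi K$.

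Write $\OPT=K-x$, and let $S$ be the set of main projects in an optimal solution. The last $15$ voters force $|S|\le2K+15x$. The test voters for $y$ and $-y$ have disjoint votes, so $|S|\ge2(K-x)$. If $x\le K/17$, the claim applies and gives
\[
K-x\le K+15x/2-\xi K,\qquad\text{that is,}\qquad x\ge2\xi K/17.
\]
The last inequality also holds if $x>K/17$. Therefore $\OPT\le K-2\xi b/289\le K-2\eps b$, and an algorithm with error $\eps b$ distinguishes the two kinds of formula.

For fixed $\eps$ and $\kappa$, the size of the instance and the time to build it are at most $2^{M/(w\ell)}M^{O(1)}$. An algorithm with exponent $\delta_0w\ell/2\ge1$ would decide the gap problem in time $2^{\delta_0M/2}M^{O(1)}$, contradicting Gap-ETH. Since $w\ell=\Omega(\eps^{-2}\log2\kappa)$, the theorem follows.
\end{proof}

Now drop the bound on $L$. If $A_1$ is a knapsack vote, then funding $A_1$ achieves \eqref{eq:form} with $\alpha=1$. Indeed, for an optimal set $S^*$ and every voter $i$,
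\begin{equation}\label{eq:dict}
u_i(A_1)\ge u_i(S^*)-c(S^*\setminus A_1)\ge\OPT-(b-\OPT).
\end{equation}
We show that no smaller constant is possible. The reduction combines a direct product with hashing, in the spirit of the hardness proofs for parameterized set cover \cite{KLM}.

\begin{theorem}\label{thm:eth}
Assume ETH and fix $\delta\in(0,1)$. No polynomial-time algorithm guarantees
\begin{enumerate}
\item[(a)] $\ALG\ge\OPT-(1-\delta)(b-\OPT)$ on all unit-cost instances with at least one knapsack vote, or
\item[(b)] $\ALG\ge\OPT-(1-\delta)b$ on all unit-cost instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Guruswami et al.\ \cite[Theorem 1.2]{GLRSW} prove that, under ETH, there is a constant $\gamma'>0$ with the following property. For CSPs $\Pi$ with $k$ variables, alphabet $\Sigma$ and constraints of arity two, no algorithm with running time $f(k)|\Pi|^{O(1)}$, $f$ computable, distinguishes satisfiable instances from those in which every assignment violates at least a $\gamma'$ fraction of the constraints.

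We first bound the number of constraints. Let $T=\lceil2k^2/\gamma'\rceil$. If a fraction $\omega$ of the constraints concerns a given pair of variables, replace them by $\lfloor\omega T\rfloor$ copies of their conjunction. The new multiset $E$ of constraints has size at most $T$. Satisfiability is preserved. In the negative case every assignment violates at least $\gamma'T-k^2\ge\gamma'|E|/2$ constraints.

Fix a rational $\zeta\in(0,\delta/3]$ and an integer $r$ with $(1-\gamma'/2)^r\le\zeta$. Put $K=|E|^r$ and $q=4rK$. Create a unit-cost project $(e,\phi)$ for every tuple $e\in E^r$ and every assignment $\phi$ to its variables that satisfies all its constraints.

By \cite{NSS}, we can construct in time $2^{O(q)}|\Sigma|^{O(1)}$ a family $\mathcal H$ of maps $\Sigma\to[q]$ such that every set of at most $q$ symbols is mapped injectively by some member. A \emph{pattern} is a pair $(e,\psi)$, where $e\in E^r$ and $\psi$ maps the variables of $e$ to $[q]$. Call a set $Y$ of patterns \emph{scattered} if, for every map $g$ from all $k$ variables to $[q]$, at most $\zeta K$ tuples $e$ have $(e,g|_e)\in Y$. For each $h\in\mathcal H$ and each scattered $Y$, create a voter who approves $(e,\phi)$ if and only if $(e,h\circ\phi)\notin Y$. The number of patterns is bounded in terms of $k$, so the construction takes time $f(k)|\Pi|^{O(1)}$ for a computable $f$.

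If $\phi^*$ satisfies $\Pi$, the $K$ projects $(e,\phi^*|_e)$ give every voter utility at least $(1-\zeta)K$. To see this, take $g=h\circ\phi^*$.

In the negative case, let $S$ be any set of at most $2K$ projects. They use at most $q$ symbols, so some $h\in\mathcal H$ is injective on these symbols. We claim that $Y=\{(e,h\circ\phi):(e,\phi)\in S\}$ is scattered. Given $g$, assign to each variable $v$ the used symbol with hash value $g(v)$, or any symbol if there is none. Whenever $(e,g|_e)\in Y$, this assignment extends $\phi$ for some $(e,\phi)\in S$, and hence satisfies all constraints of $e$. That happens for at most $(1-\gamma'/2)^rK\le\zeta K$ tuples. So the voter $(h,Y)$ exists, and her utility from $S$ is $0$.

For (b), set $b=K$. For (a), add a voter who approves only $K$ new unit-cost projects, and set $b=2K$. In both instances, $\OPT=0$ in the negative case and $\OPT\ge(1-\zeta)K$ in the positive case. In the positive case, either guarantee yields $\ALG\ge(\delta-2\zeta)K>0$, which tells the cases apart.
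\end{proof}

\subsection{An Approximation Scheme}\label{sec:algo}

Our algorithm, \LR, searches near a reference set $C\subseteq P$. We describe a solution by the set $Z$ of projects on which it differs from $C$. Put
\[
B_i=A_i\triangle C,\qquad \rho=\max_i c(B_i).
\]
For a vector $x$ indexed by projects, write $x(B)=\sum_{p\in B}c(p)x_p$. Define
\begin{equation}\label{eq:lin}
U_i(x)=u_i(C)-x(C)+x(B_i),\qquad W(x)=c(C)-x(C)+x(P\setminus C).
\end{equation}
If $x$ is the indicator vector of $Z$, then $U_i(x)=u_i(C\triangle Z)$ and $W(x)=c(C\triangle Z)$. The first identity holds because $B_i$ agrees with $A_i$ outside $C$, and with the complement of $A_i$ inside $C$.

The search has a rational radius $\Delta>0$ and an accuracy $\eta=8^{-\sigma}$, where $\sigma\ge1$ is an integer.

\begin{definition}[Layers]
Let $r=8^\sigma-1$, and let $i_1,\dots,i_r$ be voters, possibly with repetitions. Put $F_0=\emptyset$ and $F_j=B_{i_1}\cup\dots\cup B_{i_j}$. The \textbf{layers} of this sequence are
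\[
G_s=F_{8^{s+1}-1}\setminus F_{8^s-1}\quad(0\le s<\sigma),\qquad G_\sigma=P\setminus F_r .
\]
\end{definition}

The layers partition $P$, and $c(G_s)\le8^{s+1}\rho$ for $s<\sigma$. For a suitable sequence, the later layers contribute little to the term $x(B_i)$ of any voter.

\begin{lemma}\label{lem:layers}
If $c(Z)\le\Delta$, then some sequence of $r$ voters has $c(Z\cap B_i\cap G_s)\le\Delta/8^s$ for all $i\in N$ and $0\le s\le\sigma$.
\end{lemma}

\begin{proof}
For $j=1,\dots,r+1$, choose $i_j$ to maximize $c((Z\cap B_i)\setminus F_{j-1})$ over $i$, and call the maximum $g_j$. The numbers $g_j$ are nonincreasing, and they are the costs of disjoint subsets of $Z$. Hence $g_j\le\Delta/j$. As $G_s$ is disjoint from $F_{8^s-1}$, we get $c(Z\cap B_i\cap G_s)\le g_{8^s}\le\Delta/8^s$.
\end{proof}

The next lemma is pipage rounding \cite{AS} guided by a pessimistic estimator \cite{Rag}. The combination is known \cite{DW,HO}. We prove a version that preserves the total cost and uses only rational arithmetic.

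\begin{lemma}\label{lem:round}
Let $Q$ be a set of projects, each of cost at most $\tau$. Let $\tau>0$, $\lambda\in(0,1/2]$ and $x\in[0,1]^Q$ be rational. In polynomial time we can find $z\in[0,1]^Q$ with at most one fractional coordinate such that $z(Q)=x(Q)$ and
\[
z(B_i\cap Q)\ \ge\ (1-\lambda)\,x(B_i\cap Q)-\frac{\tau\ln n}{\lambda}\qquad\forall i\in N.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]^Q$, let
\[
f_i(y)=\prod_{p\in B_i\cap Q}\Big(1-\frac{\lambda c(p)y_p}{\tau}\Big),\qquad \Phi(y)=\sum_{i\in N}\frac{f_i(y)}{f_i(x)}.
\]
All factors are positive, and $\Phi(x)=n$. Start with $y=x$. While two coordinates $p,p'$ are fractional, consider adding $t/c(p)$ to $y_p$ and subtracting $t/c(p')$ from $y_{p'}$. This preserves $y(Q)$. As a function of $t$, each $f_i$ is affine or is quadratic with negative leading coefficient. So $\Phi$ is concave on the interval of those $t$ that keep $y$ in $[0,1]^Q$. Move to an endpoint at which $\Phi$ is no larger than at $t=0$.

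Each move makes another coordinate integral. The numbers $c(p)y_p$ remain integer multiples of $1/J$, where $J$ is a common denominator of $x$. The process therefore takes polynomial time.

The final vector $z$ has $\Phi(z)\le n$, and thus $f_i(z)\le nf_i(x)$ for all $i$. For $0\le t\le\lambda$ we have $e^{-t/(1-\lambda)}\le1-t\le e^{-t}$. Consequently,
\[
\exp\Big(-\frac{\lambda z(B_i\cap Q)}{(1-\lambda)\tau}\Big)\le n\exp\Big(-\frac{\lambda x(B_i\cap Q)}{\tau}\Big).
\]
Taking logarithms gives the stated bound.
\end{proof}

Let $h=\lceil\log_2 2n\rceil$, so that $h\ge\max\{1,\ln n\}$. Set
\[
\tau_s=\frac{2^s\eta^2\Delta}{h}\quad(0\le s<\sigma),\qquad \tau_\sigma=\eta\Delta,\qquad \lambda_s=4^s\eta\quad(0\le s\le\sigma).
\]
Note that $\lambda_s\le2^{-\sigma}\le1/2$. A project in $G_s$ is \emph{large} if it costs more than $\tau_s$, and \emph{small} otherwise.

The algorithm $\LR(C,\Delta,\eta)$ tries every sequence of $r$ voters. For each sequence, it tries every choice of sets $H_0,\dots,H_\sigma$ such that $H_s$ consists of large projects of $G_s$ and $c(H_s)\le\Delta$. Each trial has three steps.
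\begin{enumerate}
\item Solve the following LP, and abandon the trial if it is infeasible.
\begin{align*}
\max\ \ &q\\
\text{subject to}\ \ &q\le U_i(x) &&\forall i\in N\\
&W(x)\le b\\
&x(B_i\cap G_s)\le\Delta/8^s &&\forall i\in N,\ 0\le s\le\sigma\\
&x_p=1 &&\forall p\in H_0\cup\dots\cup H_\sigma\\
&x_p=0 &&\text{for all other large }p\\
&0\le x_p\le1 &&\text{for all small }p
\end{align*}
\item For each $s$, split the small projects of $G_s$ into the part inside $C$ and the part outside $C$. Apply Lemma~\ref{lem:round} to each part, with $\tau_s$ and $\lambda_s$.
\item Round the remaining fractional coordinates up inside $C$ and down outside $C$. If the result is the indicator vector of $Z$, record $C\triangle Z$.
\end{enumerate}
The output is the recorded set with the highest value of $\mu$, or $\emptyset$ if nothing was recorded.

\begin{lemma}\label{lem:quality}
The output $S$ of $\LR(C,\Delta,\eta)$ is feasible. If some optimal set $S^*$ has $c(S^*\triangle C)\le\Delta$, then $\mu(S)\ge\OPT-11\eta\Delta$.
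\end{lemma}

\begin{proof}
Step 2 preserves $x(C)$ and $x(P\setminus C)$, and Step 3 can only decrease $W$. So every recorded set is feasible.

Let $Z^*=S^*\triangle C$. Consider the trial that uses the sequence given by Lemma~\ref{lem:layers} for $Z^*$, and in which $H_s$ is the set of large projects of $Z^*\cap G_s$. The indicator vector of $Z^*$ is feasible for its LP with $q=\OPT$. Hence the LP solution $x$ has $U_i(x)\ge\OPT$ for every $i$.

Fix a voter $i$. By \eqref{eq:lin}, Step 2 changes $U_i$ only through the term $x(B_i)$. In a layer $s<\sigma$, the two applications of Lemma~\ref{lem:round} decrease this term by at most
\[
\lambda_s\,x(B_i\cap G_s)+\frac{2\tau_sh}{\lambda_s}
\ \le\ 4^s\eta\,\frac{\Delta}{8^s}+\frac{2\cdot2^s\eta^2\Delta}{4^s\eta}
\ =\ \frac{3\eta\Delta}{2^s}.
\]
Step 3 changes at most two coordinates in the layer, and the coefficient of $x_p$ in $U_i$ has absolute value at most $c(p)$. The further loss is at most $2\tau_s\le2\lambda_s\eta\Delta/2^s\le\eta\Delta/2^s$.

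In the last layer, Step 2 loses at most the whole of $x(B_i\cap G_\sigma)\le\eta\Delta$, and Step 3 loses at most $2\tau_\sigma=2\eta\Delta$. The total loss is at most
\[
\sum_{s<\sigma}\frac{4\eta\Delta}{2^s}+3\eta\Delta\le11\eta\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
The number of trials is at most $(2n)^{O(\eta^{-2}\log(2+\rho/\Delta))}(m+1)^{1/\eta}$. It is also at most $(m+1)^{O(\eta^{-2}\log2n)}$. The algorithm spends polynomial time per trial.
\end{lemma}

\begin{proof}
There are at most $n^{1/\eta}$ sequences. Since $|H_\sigma|\le\Delta/\tau_\sigma=1/\eta$, there are at most $(m+1)^{1/\eta}$ choices of $H_\sigma$.

For $s<\sigma$, put $k_s=\Delta/\tau_s=h\eta^{-2}2^{-s}$ and $a_s=8^{s+1}\max\{1,\rho/\Delta\}$. Then $|H_s|\le k_s$, and the number $m_s$ of large projects in $G_s$ is at most $c(G_s)/\tau_s\le a_sk_s$. The number of choices of $H_s$ is thus at most
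\[
\sum_{j\le k_s}\binom{m_s}{j}\le a_s^{k_s}\Big(1+\frac1{a_s}\Big)^{m_s}\le(ea_s)^{k_s}.
\]
The first bound follows from
\[
\sum_{s<\sigma}k_s\ln(ea_s)\le\frac{h}{\eta^2}\sum_{s\ge0}\frac{1+(s+1)\ln8+\ln\max\{1,\rho/\Delta\}}{2^s}
=O\Big(\frac h{\eta^2}\log\Big(2+\frac\rho\Delta\Big)\Big).
\]
For the second bound, count at most $(m+1)^{k_s}$ choices of $H_s$ and use $\sum_sk_s\le2h\eta^{-2}$. The sets $H_s$ can be listed by backtracking with polynomial delay, and Steps 1--3 take polynomial time.
\end{proof}

It remains to choose $C$ and $\Delta$. The principal case of the next theorem is $\beta=b$, which is allowed as soon as one vote is a knapsack vote.

\begin{theorem}\label{thm:main}
There are deterministic algorithms that, given any instance $\I$ and a rational $\eps\in(0,1]$, return feasible sets with the following guarantees.
\begin{enumerate}
\item[(a)] Given also an integer $\beta$ with $\max\{b,\min_ic(A_i)\}\le\beta\le\max\{b,L\}$,
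\[
\ALG\ge\OPT-\eps(\beta-\OPT).
\]
The running time is $|\I|^{O(\eps^{-2}\log2\kappa)}$ for every $\kappa\ge1$ such that $L-\OPT\le\kappa(\beta-\OPT)$.
\item[(b)] $\ALG\ge\OPT-\eps b$. The running time is $|\I|^{O(\eps^{-2}\log2\kappa)}$ for every $\kappa\ge1$ such that $L\le\kappa b$.
\end{enumerate}
Neither algorithm needs to know $\kappa$, and both always stop within time $|\I|^{O(\eps^{-2}\log2n)}$.
\end{theorem}

\begin{proof}
Let $\eta$ be the largest power of $1/8$ that is at most $\eps/88$. For (b), run $\LR(\emptyset,b,\eta)$. Here $\rho=L$, and Lemmas~\ref{lem:quality} and~\ref{lem:time} give the result.

For (a), let $D=\beta-\OPT\ge0$, let $C$ be a cheapest vote, and let $S^*$ be optimal. For every voter $i$,
\[
c(A_i\triangle S^*)=c(A_i)+c(S^*)-2u_i(S^*)\le(c(A_i)-\OPT)+D.
\]
Hence $c(C\triangle S^*)\le2D$. For any $\kappa$ as in the statement, the triangle inequality also gives $\rho\le(\kappa+3)D$.

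We do not know $D$, so we approach it from above. Start with $\Delta=2\beta$ and compute $S=\LR(C,\Delta,\eta)$. If $0<\beta-\mu(S)\le\Delta/4$, halve $\Delta$ and repeat. Otherwise return $S$.

Since $\beta-\mu(S)$ is an integer, there are $O(\log2\beta)$ rounds. The inequality $\Delta\ge2D$ holds at the start, and it is maintained because we halve only when $D\le\beta-\mu(S)\le\Delta/4$. Thus in every round $\rho/\Delta\le(\kappa+3)/2$, and Lemma~\ref{lem:time} gives the running times. Also, Lemma~\ref{lem:quality} gives $\mu(S)\ge\OPT-\eps\Delta/8$ in every round.

Consider the last round. If $\mu(S)=\beta$, then $S$ is optimal. Otherwise
\[
\Delta/4<\beta-\mu(S)\le D+\Delta/8.
\]
So $\Delta<8D$, and $\mu(S)\ge\OPT-\eps D$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] If all votes are knapsack votes, and in particular under \HCBP, then $\ALG\ge\OPT-\eps(b-\OPT)$ is achievable in time $|\I|^{O(1/\eps^2)}$.
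\item[(b)] On every instance, $\ALG\ge\OPT-\eps(\max\{b,L\}-\OPT)$ is achievable in time $|\I|^{O(1/\eps^2)}$.
\item[(c)] For fixed $\eps$, $\delta\in(0,1]$ and $\kappa\ge1$, the guarantee $\ALG\ge(1-\eps)\OPT$ is achievable in polynomial time on instances with $\OPT\ge\delta b$ and $L\le\kappa b$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), use Theorem~\ref{thm:main}(a) with $\beta=\max\{b,L\}$ and $\kappa=1$. For (c), use Theorem~\ref{thm:main}(b) with accuracy $\eps\delta$.
\end{proof}

The instances of Theorem~\ref{thm:lower} meet the conditions of both parts of Theorem~\ref{thm:main}, with $\beta=b$. So under Gap-ETH, for $\eps\le\eps_0$, the best possible exponent in each part is $\Theta(\eps^{-2}\log2\kappa)$.

\subsection{Bound on the Performance of Strategy-Proof PB Algorithms}\label{sec:sp}

An algorithm is \emph{strategy-proof} if no voter can raise her utility by changing her own report. For the following bound it suffices to exclude misreports that are themselves knapsack votes. We assume neither exhaustiveness nor any form of efficiency.

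\begin{theorem}\label{thm:sp}
Every deterministic strategy-proof algorithm has $\ALG=0<\OPT$ on some instance with two voters, unit costs, budget $2$ and knapsack votes.
\end{theorem}

\begin{proof}
Suppose that $\G$ is a counterexample. Fix a sufficiently large set of projects and consider votes of size one or two. Then $\OPT>0$, so the outcome $\G(A_1,A_2)$ meets both votes. For disjoint votes it consists of one project from each. Strategy-proofness also implies the following.

\smallskip
$(*)$ If the outcome is a pair $S$ and one voter changes her vote to $S$, the outcome remains $S$.

\smallskip
For distinct projects $x,y,z$, let $[x,y,z]$ be the statement $\G(\{x,y\},\{z\})=\{x,z\}$. Let $\langle x,y,z\rangle$ be the statement $\G(\{y\},\{x,z\})=\{x,y\}$. By $(*)$,
\begin{equation}\label{eq:sp}
\G(\{x,y\},\{x,z\})=
\begin{cases}
\{x,z\}&\text{if }[x,y,z],\\
\{x,y\}&\text{if }\langle x,y,z\rangle.
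\end{cases}
\end{equation}
So the two statements are incompatible. The first is negated by swapping $x$ and $y$, and the second by swapping $x$ and $z$. Each therefore holds for three of the six orderings of a triple, and so exactly one of them holds for each ordering. It follows that $[x,y,z]$ is negated by both swaps, and hence by every odd permutation.

Order the projects, and colour each triple $x<y<z$ by the truth value of $[x,y,z]$. Ramsey's theorem gives four projects whose triples all have the same colour. After reversing the order if necessary, we can name them $0,1,2,3$ so that $[x,y,z]$ holds whenever $x<y<z$. With addition modulo $4$, both $[x,x+1,x+2]$ and $\langle x,x+2,x+1\rangle$ then hold for every $x$.

Now $\G(\{0,2\},\{1,3\})=\{x,x+1\}$ for some $x$. If $x$ is even, $(*)$ gives $\G(\{x,x+2\},\{x,x+1\})=\{x,x+1\}$. If $x$ is odd, it gives $\G(\{x,x+1\},\{x,x+2\})=\{x,x+1\}$. In both cases \eqref{eq:sp} says that this outcome is $\{x,x+2\}$, a contradiction.
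\end{proof}

\section{Summary and Future Directions}

With knapsack votes and arbitrary costs, \MPB{} can be approximated within $\eps(b-\OPT)$ in polynomial time for every fixed $\eps>0$. If one knapsack vote remains and the others cost at most $\OPT+\kappa(b-\OPT)$, the exponent is $O(\eps^{-2}\log2\kappa)$. Under Gap-ETH this is the right order for small $\eps$. Deterministic strategy-proof algorithms cannot guarantee any positive fraction of $\OPT$.

The constants in our exponent are large, and we make no claim about practical performance. It would be useful to know how much enumeration real elections require. Other open questions are whether Theorem~\ref{thm:lower} holds under ETH alone, and whether layering extends to the leximin objective.

\appendix
\section{Consequences for the maximum disutility}

The disutility of voter $i$ from $S$ is $b-u_i(S)$. Inequality~\eqref{eq:form} is equivalent to $b-\ALG\le(1+\alpha)(b-\OPT)$, that is, to the ratio $1+\alpha$ for minimizing the maximum disutility. The statements below can therefore be compared directly with the ratio $2-1/h_o$ proved in \cite{SBN} for \HCBP{} instances.

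\begin{corollary}
The following hold for minimizing the maximum disutility.
\begin{enumerate}
\item[(a)] If all votes are knapsack votes, the ratio $1+\eps$ is achievable in time $|\I|^{O(1/\eps^2)}$ for every $\eps\in(0,1]$.
\item[(b)] If at least one vote is a knapsack vote, the ratio $2$ is achievable in polynomial time, and every fixed ratio above $1$ in quasi-polynomial time. Under ETH, no constant ratio below $2$ is achievable on these instances in polynomial time.
\item[(c)] If all votes are knapsack votes, the best ratio of a deterministic strategy-proof algorithm is exactly $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Corollary~\ref{cor:main}(a). Part (b) combines \eqref{eq:dict}, Theorem~\ref{thm:main}(a) with $\beta=b$, and Theorem~\ref{thm:eth}(a). For (c), always funding $A_1$ is strategy-proof and has ratio $2$ by \eqref{eq:dict}. On the instance given by Theorem~\ref{thm:sp}, a strategy-proof algorithm has maximum disutility $2$, while the optimum is at most $1$.
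\end{proof}

\end{document}
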